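\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\def\vec#1{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Low-Rate Limit of Lossy Data Compression by Perceptron: Bound and Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lossy compression of a biased binary memoryless source by a perceptron with an independent Gaussian matrix is examined as the rate $R$ tends to zero, after the limit of infinite length. Performance is measured by the gain, the reduction in Hamming distortion relative to the best constant output. Exhaustive encoding attains Shannon's gain to leading order, which is proportional to $R$. We then consider encoders with self-averaging overlaps, a class that includes belief propagation with a fixed number of updates and dithered rounding. For every fixed nonzero bias, the largest gain over these encoders and over all output functions is proved to be $(1+o(1))R(\ln\ln R^{-1})^2/(4\ln R^{-1})$, a vanishing fraction of Shannon's. It is attained on a nonmonotonic perceptron by an explicit encoder whose cost is of the same order as that of decoding.
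\end{abstract}

\maketitle

\section{Introduction}

The rate-distortion function (RDF) specifies how well a source can be compressed when the encoder has unlimited time \cite{Shannon}. How much of this performance a given code retains under a tractable encoder is a separate question, and it has rarely been answered exactly.

Statistical mechanics has supplied a simple code for biased binary data. Hosaka, Kabashima and Nishimori used a nonmonotonic perceptron as the decoder, and their replica calculation indicated that it reaches the RDF for most parameters \cite{HKN}. Hosaka and Kabashima \cite{HK} added an encoder based on belief propagation (BP) with Murayama's inertia term \cite{Murayama}, an approach later extended to multilayer networks \cite{MCO}. For a source of bias $p=0.8$, they observed that the distortion draws near the RDF as the rate is lowered. The two curves must meet at rate zero, however. The informative quantity is the \emph{ratio} of their improvements on the zero-rate distortion, and one may hope to bring it to unity by a better output function or better message passing.

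Limits on algorithms of this kind have been studied through the overlap gap property \cite{GS,HS}. Huang, Sellke and Sun recently characterised what Lipschitz algorithms achieve on perceptron models by a stochastic control problem \cite{HSS}; see also \cite{MZ}. To our knowledge, that problem has not been solved in the present regime or optimised over the output function. The closest explicit estimates are those of Li, Schramm and Zhou \cite{LSZ}. They give nearly matching bounds for keeping all local fields \emph{out of} a far tail, whereas compression requires placing selected fields \emph{in} a rare set.

Here we determine the low-rate limit, including its constant. For a biased source and any encoder with self-averaging overlaps, the above ratio cannot stay bounded away from zero, whatever output function is used. We also construct an optimal encoder in this class, which shows that the output function of \cite{HK} is, up to its sign, already the best one to leading order.

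\section{Lossy data compression at low rates}

The original data $\vec y\in\{\pm1\}^M$ have independent components with $P(y^\mu=+1)=p$, where $0<p<1$ and $p\ne1/2$. They are compressed into $\vec s\in\{\pm1\}^N$, $N=\lfloor RM\rfloor$, and restored as
\begin{equation}
\tilde y^\mu=f(u^\mu),\qquad \vec u=X\vec s/\sqrt N ,
\end{equation}
where $X$ is an $M\times N$ matrix of independent standard Gaussians. The output function $f:\mathbb R\to\{\pm1\}$ is measurable and may depend on $p$, $R$ and $N$, but not on $X$ or $\vec y$. The choice in \cite{HK} is $f_k$, which equals $+1$ exactly on $(-k,k)$. An encoder is a measurable map $\vec s(X)$ that may also depend on $\vec y$ and on an independent random seed.

Reversing the signs of $\vec y$ and $f$ if necessary, we assume $p>1/2$. Let $A=f^{-1}(-1)$. The expected Hamming distortion per bit is $1-p-\E\G$, where
\begin{equation}
\G=-\frac1M\sum_{\mu}y^\mu 1_A(u^\mu)
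\end{equation}
is termed the \emph{gain}. With $h$ the binary entropy in nats, the RDF is given by $R\ln2=h(p)-h(D)$. The best gain of any code is therefore
\begin{equation}
\G_{\rm Sh}(R)=(1+o(1))\,\frac{R\ln 2}{\ln[p/(1-p)]}\qquad(R\to0).
\label{shannon}
\end{equation}

Let $X,X'$ be standard Gaussian matrices with entrywise correlation $t$. Run the encoder on both with the same data and seed, and put $Q_t=\vec s(X)\cdot\vec s(X')/N$. We call a sequence of encoders \emph{self-averaging} if
\begin{equation}
\sup_{0\le t\le1}{\rm Var}(Q_t\mid \vec y,\text{seed})\to0
\quad\text{in probability as }N\to\infty .
\label{sa}
\end{equation}
This is a qualitative form of the overlap concentration of \cite{HS}.

Suppose that $\vec s/\sqrt N$ can be approximated to any fixed accuracy in mean square by $\vec S(X)/\sqrt N$, where $\vec S\in[-1,1]^N$ is Lipschitz in the Frobenius norm with a constant independent of $N$. Then Eq.~(\ref{sa}) holds, because the overlap of $\vec S$ has variance $O(1/N)$ by the Gaussian Poincar\'e inequality.

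This applies to the BP of \cite{HK} with a fixed number of updates, fixed finite $\beta$ and fixed inertia $\gamma<1$. The initial values should be bounded and independent of $X$, with $q^0$ bounded away from $1$. Indeed, $X$ lies with probability tending to one in a convex set $\|X\|_{\rm op}\le C\sqrt N$. There the arguments of $\tanh$ have bounded mean square, so by induction $1-q^t$ is bounded below and each update is Lipschitz. The final sign can be approximated by a steep ramp unless the magnetisations accumulate at zero, which an arbitrarily small fixed uniform dither prevents.

Let $\G^*(R)$ be the supremum of $\limsup_{N\to\infty}\E\G$ over all output functions and all self-averaging encoders, and write
\[
L=\ln(1/R),\qquad \ell=\ln L .
\]

\begin{theorem}\label{main}
For every fixed $p\in(1/2,1)$,
\begin{equation}
\G^*(R)=(1+o(1))\,\frac{R\,\ell^2}{4L}\qquad(R\to0).
\end{equation}
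This gain is attained with $f=f_k$ by a deterministic self-averaging encoder that uses $O(MN)$ arithmetic operations.
\end{theorem}

The upper bound is proved in Sec.~III and the encoder is given in Sec.~IV. Asymptotic symbols that involve $N$ or $M$, or carry a subscript $N$ or $P$ (in probability), refer to $N\to\infty$ at fixed $R$. The others refer to the subsequent limit $R\to0$, with $p$ and the auxiliary constants $\rho,\eta,\theta$ fixed. We denote a standard Gaussian variable by $Z$, its density by $\varphi$ and its tail by $H(x)=P(Z>x)$, and set $\varepsilon_A=P(Z\in A)$. For $x,z>0$ we have $H(x)\le\varphi(x)/x$ and $H(x+z)\le H(x)e^{-xz}$.

\section{Theoretical evaluation of the achievable gain}

\subsection{Exhaustive compression}

We first confirm that the loss in Theorem~\ref{main} is due to the encoder and not to the code.

\begin{proposition}
With $f=f_k$ for a suitable $k=k(R)$, the encoder that maximises $\G$ satisfies $\liminf_N\E\G=(1+o(1))\G_{\rm Sh}(R)$.
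\end{proposition}

\pf Fix data whose empirical bias tends to $p$, and a small $\eta>0$. Put $\beta=\ln[p/(1-p)]$ and choose $k$ so that $\beta(2p-1)\varepsilon_A=(\ln2-3\eta)R$. The weight
\[
\Lambda(\vec s)=\prod_\mu\frac{\exp[-\beta y^\mu1_A(u^\mu)]}{1+(e^{-\beta y^\mu}-1)\varepsilon_A}
\]
has mean one. Under the law tilted by $\Lambda(\vec s)$, the gain $\G(\vec s)$ concentrates at a value $g=(2p-1)\varepsilon_A+O(R^2)$. Let $\mathcal Z=2^{-N}\sum_{\vec s}\Lambda(\vec s)1\{|\G(\vec s)-g|\le R^2\}$, so that $\E\mathcal Z\to1$. Since $pe^{-\beta}+(1-p)e^\beta=1$, every retained weight is at most $2^Ne^{-2\eta N}$ when $R$ is small.

Choose $q_*\in(0,1)$ so that at most $e^{\eta N}$ vectors $\vec s'$ have $|\vec s\cdot\vec s'|>q_*N$. Such pairs contribute at most $e^{-\eta N}$ to $\E\mathcal Z^2$. For a pair of overlap $|q|\le q_*$, we have $\E\Lambda(\vec s)\Lambda(\vec s')\le e^{C_pMc(q)}$, where $c(q)$ is the covariance of the two indicators in one row. As $A$ is symmetric, Mehler's formula makes $c$ an even power series with nonnegative coefficients and $c(0)=0$. Hence $c(q)\le(q/q_*)^2c(q_*)$, and $c(q_*)\le4H(k\sqrt{2/(1+q_*)})=o(R)$.

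These pairs thus contribute at most the average of $e^{aNq^2}$ over all pairs, with $a=o(1)$. This average is at most $(1-2a)^{-1/2}$, so $P(\mathcal Z>0)\ge1-o(1)$. On the remaining event we use a fixed $\vec s$, whose gain is at least $-\varepsilon_A-o_P(1)$. Letting $\eta\to0$ gives the claim. \epf

\subsection{Gradual disclosure of the matrix}

We turn to the upper bound in Theorem~\ref{main}. Since $|\G|\le1$, we may fix the data and the seed for each $N$ so that the empirical bias tends to $p$, the supremum in Eq.~(\ref{sa}) tends to zero, and $\E\G$ decreases by at most $o_N(1)$.

Let $X_t$ be a matrix of independent Brownian motions with $X_1=X$ and filtration $\F_t$. The function $q(t)=\E Q_t$ is continuous, nonnegative and nondecreasing, with $q(1)=1$. Fix $\rho\in(0,1)$ and define
\[
\delta_j=\rho^j,\qquad \Delta_j=\delta_j-\delta_{j+1},\qquad \tau_j=L\delta_j .
\]
Let $J=O(\ell)$ be the largest integer with $\tau_J\ge\sqrt\ell$. Choose $0=t_0<\dots<t_J<t_{J+1}=1$ so that $q_j=q(t_j)$ satisfies $t_jq_j=1-\delta_j$ for $j\le J$. In particular, both $1-t_j$ and $1-q_j$ are at most $\delta_j$. Put
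\[
\vec m_j=\E[\vec s\mid\F_{t_j}],\qquad
\vec\xi_j=\vec m_{j+1}-\vec m_j,\qquad
\vec u_j=X_{t_j}\vec m_j/\sqrt N .
\]

Let $\vec s'$ be the output on an independent continuation of the motion from time $t_i$. Then $\vec s\cdot\vec s'/N$ has the law of $Q_{t_i}$, and conditioning on $\F_{t_j}$ gives
\begin{equation}
\vec m_i\cdot\vec m_j/N=q_i+o_P(1)\qquad(i\le j\le J+1).
\label{overlaps}
\end{equation}
Consequently $(\vec s-\vec m_i)\cdot(\vec s'-\vec m_i)/N\to0$ in mean square. Its mean square is $\E\|C_i\|_F^2/N^2$, where $C_i={\rm Cov}(\vec s\mid\F_{t_i})$, so $\E\|C_i\|_{\rm op}=o(N)$. The conditional covariance of $\vec\xi_j$ is dominated by $C_j$. Therefore any matrix $B$ determined by $\F_{t_j}$ and by randomness independent of the motion obeys
\begin{equation}
\E|B\vec\xi_j|\le\E\big[\|B\|_F\|C_j\|_{\rm op}^{1/2}\big]\le o(\sqrt N)\,(\E\|B\|_F^2)^{1/2}.
\label{spread}
\end{equation}

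The last interval $[t_J,1]$ is treated by counting many replicas, as in \cite{RV}. Set $\sigma^2=\delta_J$ and $\beta=\ell^{-1/4}$, and define
\[
\pi_A(u)=P(u+\sigma Z\in A),\qquad \chi(y)=(e^{-\beta y}-1)/\beta=-y+o(1).
\]
Every $\pi_A$ is $\sigma^{-1}$-Lipschitz.

\begin{lemma}\label{last}
$\displaystyle \E\G\le \E\,\frac1M\sum_\mu\chi(y^\mu)\pi_A(u_J^\mu)+\frac{R\,h(\delta_J)}\beta+o_N(1)$.
\end{lemma}

\pf Take $K$ independent continuations from $t_J$, with final matrices $X^a$. Call a tuple $(\vec m,\vec s^1,\dots,\vec s^K)\in[-1,1]^N\times\{\pm1\}^{NK}$ regular if $|\vec m|^2$, $\vec m\cdot\vec s^a$ and $\vec s^a\cdot\vec s^b$ ($a\neq b$) all lie within $\epsilon_NN$ of $q_JN$. If $\epsilon_N\to0$ slowly enough, $\vec m_J$ and the $K$ outputs form a regular tuple with probability tending to one.

For a deterministic regular tuple, the rows $(U,u^1,\dots,u^K)$ of $(X_{t_J}\vec m,X^1\vec s^1,\dots,X^K\vec s^K)/\sqrt N$ are independent Gaussian vectors. Their covariance converges uniformly to the nondegenerate one in which $U$ has variance $1-\sigma^2$ and $u^a=U+\sigma Z_a$ with independent $Z_a$. Their law therefore converges in total variation. The bounded variable
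\[
\Psi=\beta\sum_a\big[-y1_A(u^a)-\chi(y)\pi_A(U)\big]
\]
has $\E e^\Psi\le1$ under the limit law, by $1+x\le e^x$. Thus $\E\exp\sum_\mu\Psi^\mu\le e^{o(N)}$, uniformly in $A$ and in the tuple.

Group the regular tuples according to $\vec s^1,\dots,\vec s^K$ and the intervals $[n\zeta,(n+1)\zeta)$, $n\in\mathbb Z$, containing the components of $\vec m$. Each $\vec s^a$ differs from ${\rm sgn}\,\vec m$ in at most $|\vec s^a-\vec m|^2\le\delta_JN+o(N)$ places. The number of groups is hence at most $\exp[C_\zeta N+KNh(\delta_J)+o(N)]$. By the union bound, with probability tending to one, a fixed representative of every group satisfies
\[
\sum_\mu\Psi^\mu\le(C_\zeta+1)N+KNh(\delta_J).
\]
Within a group, the sum varies by at most $2\beta K\sigma^{-1}\zeta\sqrt M\|X_{t_J}\|_{\rm op}$. Apply this to the actual tuple, divide by $\beta KM$ and take expectations. Finally let $N\to\infty$, $K\to\infty$ and $\zeta\to0$, in this order. \epf

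The entropy term in Lemma~\ref{last} is $O(R\ell^{7/4}/L)$ and is negligible.

\subsection{Reduction to two scalar processes}

We need a nonlinear version of the Chevet--Gordon inequality \cite{Gordon}, which follows from the usual Gaussian interpolation.

\begin{lemma}\label{chevet}
Let $G$ be a standard Gaussian matrix, $\vec g$ and $\vec z$ standard Gaussian vectors, $F$ a $1$-Lipschitz function, and $\mathcal K$ a set of vectors of common length $r$. Then
\[
\E\sup_{\vec v\in\mathcal K}F(G\vec v)\le\E F(r\vec g)+\E\sup_{\vec v\in\mathcal K}\vec z\cdot\vec v .
\]
\end{lemma}

\pf By approximation, assume that $\mathcal K$ is finite and $F$ is smooth with bounded derivatives. Take $G,\vec g,\vec z$ independent and put $Y_v=F(\sqrt t\,G\vec v+\sqrt{1-t}\,r\vec g)+\sqrt{1-t}\,\vec z\cdot\vec v$. Let $P_v\propto e^{\lambda Y_v}$ be the Gibbs weights, and let $\nabla F_v$ be the gradient at the argument appearing in $Y_v$. The covariance of each argument does not depend on $t$, so the second derivatives of $F$ cancel in Gaussian integration by parts. What remains is
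\[
\frac{d}{dt}\,\frac1\lambda\E\ln\sum_ve^{\lambda Y_v}
=\frac\lambda2\,\E\sum_{v,v'}P_vP_{v'}(r^2-\vec v\cdot\vec v')(\nabla F_v\cdot\nabla F_{v'}-1)\le0 .
\]
Compare $t=1$ with $t=0$ and let $\lambda\to\infty$. \epf

Consider the empirical law of $(y^\mu,u_0^\mu,\dots,u_J^\mu)$ over the rows and that of $(m_{0,i},\dots,m_{J,i},s_i)$ over the columns. Their second moments are bounded with probability tending to one, because $|\vec u_j|\le\|X_{t_j}\|_{\rm op}$. Along a subsequence realising $\limsup\E\G$, they therefore converge jointly in distribution to a random pair of laws. By Skorokhod's representation, we may treat this convergence as almost sure.

Let $\W$ be the quadratic Wasserstein distance and let $\law$ denote a law. For a law $\nu$ on $[-2,2]$, let $\omega(\nu)\in[0,2]$ be the maximum of $\E[Z\xi]$ over couplings of $Z$ with $\xi\sim\nu$. This is weakly continuous in $\nu$.

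The next lemma is a discrete-time counterpart of the control constraint found in \cite{HSS}. We prove it directly under assumption (\ref{sa}). The tool is Talagrand's inequality \cite{Talagrand}: in any dimension, the squared distance $\W^2$ from a law to the standard Gaussian is at most twice its relative entropy with respect to that Gaussian.

\begin{lemma}\label{scalar}
Almost surely, the limit laws have $P(y=1)=p$, $u_0=0$ and the following properties, in which expectations refer to these laws.

(i) $(m_0,\dots,m_J,s)$ is a martingale with $s=\pm1$ and $\E(1-m_j^2)\le\delta_j$.

(ii) For $j<J$, the drift $d_j=\E[u_{j+1}-u_j\mid y,u_{\le j}]$ satisfies $\E d_j^2\le R\delta_j^2$.

(iii) For $j<J$, with $w_j=\E\,\omega\big(\law(m_{j+1}-m_j\mid m_{\le j})\big)$,
\[
\E\,\W^2\big(\law(u_{j+1}-u_j\mid y,u_{\le j}),\,\mathcal N(0,\Delta_j)\big)\le Rw_j^2 .
\]
\end{lemma}

\pf (i) Apply Eq.~(\ref{spread}) to the row vector with entries $\psi(m_{\le j,i})$, for $\psi$ in a countable dense set of continuous functions. This gives the martingale property. Equation (\ref{overlaps}) gives the second moments.

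(ii) With $Y=X_{t_{j+1}}-X_{t_j}$, we have
\begin{equation}
\sqrt N(\vec u_{j+1}-\vec u_j)=X_{t_j}\vec\xi_j+Y\vec m_j+Y\vec\xi_j .
\label{increment}
\end{equation}
Take the inner product with an $\F_{t_j}$-measurable unit vector $\vec a$. The first term becomes $o_P(N)$ by Eq.~(\ref{spread}), and the second is $O_P(\sqrt N)$. The third is at most $|Y^{\sf T}\vec a||\vec\xi_j|\le\delta_jN+o_P(N)$. Choosing $a^\mu\propto\psi(y^\mu,u^\mu_{\le j})$ yields $\E[\psi d_j]\le\sqrt R\,\delta_j(\E\psi^2)^{1/2}$ in the limit. A countable dense set of compactly supported continuous $\psi$ gives (ii).

(iii) Fix finite partitions of the ranges of $(y,u_{\le j})$ and $m_{\le j}$, the latter into cells of diameter at most $\zeta$. Choose their boundaries null for the mean limit laws. Let $V$ list the cells of all rows and columns, and let $M_c$ and $N_c$ be the occupation numbers. Writing $\hat\law_c$ for the empirical law of the components in cell $c$, define
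\[
F(\vec x)^2=\sum_cM_c\,\W^2\big(\hat\law_c(\vec x),\mathcal N(0,\Delta_j)\big),\qquad
\Omega(\vec\xi)=\sum_c\frac{N_c}N\,\omega\big(\hat\law_c(\vec\xi)\big).
\]
The function $F$ is $1$-Lipschitz, and $\E F(\sqrt{\Delta_j}\vec g)=o(\sqrt N)$ uniformly in $V$.

Write $X_{t_j}=\sqrt{t_j}\,\Theta$ with $\Theta$ standard Gaussian (an independent matrix if $j=0$). As $V$ takes $e^{O(N)}$ values, its mutual information with $\Theta$ is $O(N)$. Apply Talagrand's inequality conditionally on $V$. From $(\Theta,V)$ and fresh randomness it produces a standard Gaussian matrix $\Theta'$, \emph{independent of $V$}, with $\E\|\Theta-\Theta'\|_F^2=O(N)$. Put $t'=t_{j+1}-t_j$. Equations (\ref{spread}) and (\ref{increment}) show that
\[
|\vec u_{j+1}-\vec u_j-G\vec v|=o_P(\sqrt N),\qquad
\vec v=\frac{\big(\sqrt{t_j}\,\vec\xi_j,\ \sqrt{t'}(\vec m_j+\vec\xi_j)\big)}{\sqrt N},
\]
where $G=(\Theta',Y/\sqrt{t'})$ is standard Gaussian and independent of $V$. By Eq.~(\ref{overlaps}), $|\vec v|^2=t_{j+1}q_{j+1}-t_jq_j+o_P(1)=\Delta_j+o_P(1)$.

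Given $V$ and $b\ge0$, consider all vectors of the form of $\vec v$ in which $\vec m_j$ is compatible with $V$, and $\vec\xi_j\in[-2,2]^N$ has $\Omega(\vec\xi_j)\le b$. For every $\vec z\in\mathbb R^N$, gluing couplings gives
\[
\vec z\cdot\vec\xi_j\le N\Omega(\vec\xi_j)+2\sum_cN_c\W\big(\hat\law_c(\vec z),\mathcal N(0,1)\big).
\]
Moreover, $\vec m_j$ ranges over a box of side at most $\zeta$. The Gaussian width of this set, that is, the last term in Lemma~\ref{chevet}, is therefore at most $(b+\zeta)\sqrt N+o(\sqrt N)$. The same holds for the set $\mathcal K$ of points of length $\sqrt{\Delta_j}$ within a slowly vanishing distance of it.

The supremum of $F(G\,\cdot)$ over $\mathcal K$ is $1$-Lipschitz in $G$. By Lemma~\ref{chevet} and Gaussian concentration, it is at most $(b+\zeta)\sqrt N+o_P(\sqrt N)$. Using $\|G\|_{\rm op}=O_P(\sqrt N)$ and a finite grid of values of $b$, we obtain, with probability tending to one,
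\[
F(\vec u_{j+1}-\vec u_j)^2/M\le R\,[\Omega(\vec\xi_j)+2\zeta]^2 .
\]
This inequality passes to the limit laws, since $\W$ is lower semicontinuous and $\omega$ is continuous. Now refine the partitions along nested sequences that generate the Borel sets, with $\zeta\to0$. The conditional laws converge weakly by the martingale convergence theorem. Fatou's lemma on the left and bounded convergence on the right give (iii). \epf

\subsection{Evaluation of the two processes}

The first estimate bounds the total displacement that binary variables can supply over all scales.

\begin{lemma}\label{columns}
Uniformly over laws satisfying (i),
\[
\Gamma\equiv\sum_{j<J}\frac{w_j^2}{\delta_j^2}\le(1+o(1))\frac{\ell^2}{4(1+\rho)} .
\]
\end{lemma}

\pf Generate $Z_j$ from $m_{\le j+1}$ and fresh randomness by the optimal conditional coupling, so that $w_j=\E[Z_j(m_{j+1}-m_j)]$. Then $Z_j$ is standard Gaussian and independent of $\mathcal C_j=\sigma(m_{\le j},Z_{<j})$, and $m_j=\E[s\mid\mathcal C_j]$.

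Fix $\theta\in(0,1/2)$. The event $|m_j|<1-\theta$ has probability at most $\delta_j/\theta$. By the Cauchy--Schwarz inequality it contributes at most $\delta_j/\sqrt\theta$ to $w_j$, and hence $O(\sqrt\ell)$ to $\sqrt\Gamma$. For $\iota=\pm1$, let $I_j^\iota=1\{\iota m_j\le-1+\theta\}$. The rest of $w_j$ is
\[
w_j'=\sum_\iota\E[Z_j(s+\iota)I_j^\iota]=2\,\E[sZ_jI^s_j].
\]
Thus only bits that finally reverse a confident prediction contribute.

Let $T$ be the last $j<J$ with $I_j^s=1$, or $-1$ if there is none. Condition on $\mathcal C_t$ and put $x=P(s=\iota\mid\mathcal C_t)$. At the first $j\ge t$ with $I_j^\iota=1$, the odds of $s=\iota$ are at most $\theta$. Hence $P(T\ge t,s=\iota\mid\mathcal C_t)\le\min\{x,\theta(1-x)\}$. With $z=(1-|m_t|)/2$, the sum over $\iota$ is at most $\min\{z,\theta\}+\theta z\le(1+4\theta)z(1-z)$. Therefore
\begin{equation}
P(T\ge t)\le c\,\delta_t,\qquad c=(1+4\theta)/4 .
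\label{reversal}
\end{equation}

Take any numbers $b_j$ with $\sum_j b_j^2=1$, and set
\[
Y_t^\iota=\iota\sum_{j\le t}\frac{b_j}{\delta_j}Z_jI_j^\iota,\qquad
B_t^2=\sum_{j\le t}\frac{b_j^2}{\delta_j^2},\qquad x_t^2=2\ln(e/\delta_t).
\]
Since $I_j^\iota$ is $\mathcal C_j$-measurable, $Y_t^\iota$ is sub-Gaussian with variance proxy $B_t^2$. It follows that $\E(Y_t^\iota-B_tx_t)_+\le B_t\delta_t/2$, and
\[
\sum_j\frac{b_jw_j'}{\delta_j}=2\sum_{t\ge0}\sum_\iota\E[Y_t^\iota;\,T=t,\,s=\iota]
\le2\sum_{t=0}^{J-1}B_t\,[x_tP(T=t)+\delta_t].
\]
We have $\sum_t\delta_t^2B_t^2\le1/(1-\rho^2)$ and $\sum_tx_t^2\le\ell^2/(1-\rho)+O(\ell)$. As $B_tx_t$ is nondecreasing, summation by parts with Eq.~(\ref{reversal}) bounds the right-hand side by
\[
2c(1-\rho)\sum_t\delta_tB_tx_t+O(\sqrt\ell)\le\frac{2c\,\ell}{\sqrt{1+\rho}}+O(\sqrt\ell).
\]
Maximise over $(b_j)$, and let $R\to0$ and then $\theta\to0$. \epf

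The second estimate converts this displacement into gain for an arbitrary output function.

\begin{lemma}\label{rows}
Uniformly over $A$ and over laws with the properties in Lemma~\ref{scalar},
\[
\E[\chi(y)\pi_A(u_J)]\le(1+o(1))\frac{R\,\ell^2}{2\rho^2(1+\rho)L}.
\]
\end{lemma}

\pf Realise the couplings in (iii) with fresh randomness, and write $u_{j+1}-u_j=g_j+e_j$. Here $g_j\sim\mathcal N(0,\Delta_j)$ is independent of $\mathcal R_j=\sigma(y,u_{\le j},g_{<j})$, while $\E e_j^2\le Rw_j^2$ and $\E[e_j\mid\mathcal R_j]=d_j$. Put $U_j=\sum_{i<j}g_i\sim\mathcal N(0,1-\delta_j)$.

Let $\kappa$ be the first $j<J$ with $|e_j|+|d_j|>1/(\tau_j\sqrt L)$, or $J$ if there is none. It marks the first appreciable displacement of the row. Lemma~\ref{columns} gives $w_j\le\ell\delta_j$ for small $R$, and $\ell\le\tau_j^2$. Chebyshev's inequality then yields
\begin{equation}
P(\kappa=j)\le4(R/L)\tau_j^8\qquad(j<J).
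\label{touch}
\end{equation}
Define $\tilde u=U_J+\sum_{j<\kappa}e_j$. Then $|\tilde u-U_J|\le a$ for a constant $a=o(L^{-1/2})$, and
\begin{equation}
\E[\chi\pi_A(u_J)]\le\E[\chi\pi_A(\tilde u)]+(1+o(1))\,\E[\pi_A(u_J)+\pi_A(\tilde u);\,\kappa<J].
\label{split}
\end{equation}

\emph{The first term.} Given $y$, the density of $\tilde u+\sigma Z$ at $x$ lies between the two values $\varphi(x)\E\exp[\pm(a|\Upsilon|+a^2/\sigma^2)]$. Here $\Upsilon\sim\mathcal N(x,\sigma^{-2}-1)$ has the law of $(x-U_J)/\sigma^2$ given $U_J+\sigma Z=x$. Since $a/\sigma=o(1)$, the density is $(1+o(1))\varphi(x)$ for $|x|\le2\sqrt L$. Both laws have mass $O(R^2)$ outside this interval. Thus
\begin{equation}
\E[\chi\pi_A(\tilde u)]\le-(2p-1-o(1))\,\varepsilon_A+O(R^2).
\label{penalty}
\end{equation}
If $\varepsilon_A\ge RL^8$, Eq.~(\ref{touch}) shows that the last term of Eq.~(\ref{split}) is $O(RL^7)=o(\varepsilon_A)$, and the lemma follows. Otherwise put $\varepsilon=\max\{\varepsilon_A,R/L\}$ and define $k$ by $H(k)=\varepsilon$, so that $k^2=(2+o(1))L$.

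\emph{Only the tails of $A$ can be used.} Fix $\eta\in(0,1/10)$. Below, $c>0$ depends only on $\eta$ and $\rho$. For $j<J$, let $r=\eta k\delta_{j+1}$. The part of $A$ in $|x|\le k-r/2$ has length at most $\varepsilon/\varphi(k-r/2)\le e^{-kr/4}/k$. Since $k\sigma\ge1$ and $\sigma^2\le\delta_{j+1}$,
\begin{equation}
\pi_A(u)\le2e^{-r^2/(8\sigma^2)}+e^{-kr/4}\le3e^{-c\tau_j}\qquad(|u|\le k-r).
\label{inner}
\end{equation}

\emph{A row must be displaced far to reach the tails.} Consider the conditions
\[
|U_{j+1}|\le\sqrt{1-\delta_{j+1}}\,(k+r),\qquad |U_J-U_{j+1}|\le r .
\]
The first fails with probability $2H(k+r)\le2\varepsilon e^{-c\tau_j}$. The second is independent of $\{\kappa=j\}\in\mathcal R_{j+1}$ and fails with probability at most $2e^{-c\tau_j}$. When both hold, $|\tilde u|\le k-(\frac12-3\eta)k\delta_{j+1}$, because $a\le r$. On $\{\kappa=j\}$, Eq.~(\ref{inner}) then applies to $\tilde u$. It also applies to $u_J$ outside the event
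\[
\mathcal B=\big\{\kappa<J,\ |u_J-\tilde u|>(\tfrac12-4\eta)\rho k\delta_\kappa\big\}.
\]
The $\tau_j$ form a geometric sequence bounded below by $\sqrt\ell$, so Eq.~(\ref{touch}) gives
\begin{equation}
\E[\pi_A(u_J)+\pi_A(\tilde u);\,\kappa<J]\le P(\mathcal B)+O\Big(\varepsilon\sum_j\tau_j^8e^{-c\tau_j}\Big)=P(\mathcal B)+o(\varepsilon).
\label{touched}
\end{equation}

\emph{Few rows are displaced far.} Define
\[
S=\sum_{j<J}\frac{e_j-d_j}{\delta_{\min(\kappa,j)}},\qquad S'=\sum_{\kappa\le j<J}\frac{|d_j|}{\delta_\kappa}.
\]
As $\min(\kappa,j)$ is $\mathcal R_j$-measurable, $S$ is a sum of martingale differences, and $\E S^2\le R\Gamma$. The Cauchy--Schwarz inequality gives $S'^2\le(1-\rho^2)^{-1}\sum_jd_j^2/\delta_j^2$, so $\E S'^2=O(R\ell)$ by (ii). The terms of $S$ with $j<\kappa$ total at most $\sqrt L\sum_j\tau_j^{-2}=o(k)$ in absolute value. Hence $|S|+S'\ge(\frac12-4\eta-o(1))\rho k$ on $\mathcal B$, and
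\[
P(\mathcal B)\le(1+o(1))\frac{R\,[\sqrt\Gamma+O(\sqrt\ell)]^2}{2L\rho^2(\frac12-4\eta)^2}.
\]
The error $o(\varepsilon)$ in Eq.~(\ref{touched}) is either absorbed by Eq.~(\ref{penalty}) or is $o(R/L)$. Lemma~\ref{columns} and $\eta\to0$ complete the proof. \epf

The functions $\pi_A$ are uniformly bounded and uniformly Lipschitz, so $\sup_A\E[\chi\pi_A(u_J)]$ is a bounded continuous functional of the row law. Lemmas \ref{last}, \ref{scalar} and \ref{rows} thus apply even when $A$ varies with $N$, and give
\[
\limsup_{R\to0}\frac{L\,\G^*(R)}{R\,\ell^2}\le\frac1{2\rho^2(1+\rho)} .
\]
Letting $\rho\to1$ proves the upper bound in Theorem~\ref{main}.

\section{Algorithm based on sparse flips}

The preceding analysis suggests a procedure. When a variance $\delta$ of the fields is still undetermined, the highest fields lie about $k\delta/2$ below the threshold $k$. Flipping a well-chosen fraction of order $\delta$ of the bits displaces $\vec u$ by a squared length of order $N\delta^2\ln(1/\delta)$ in a prescribed direction. This lifts of order $N\ln(1/\delta)/L$ fields, and it can be repeated on each of about $\ell$ scales. Working through blocks on decreasing scales goes back to Kim and Roche \cite{KR}, and selecting extreme correlations is familiar from sparse regression encoders \cite{VST,NW}. The schedule below is chosen to match Sec.~III.

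Use $f_k$ with $H(k)=R/L$, and fix $\rho\in(0,1)$. In this section, $\delta_j=\ell^{-2}\rho^j$ and $\Delta_j=(1-\rho)\delta_j$, and $J$ is the largest integer with $L\delta_J\ge\ell^2$. Thus $J=(1+o(1))\ell/\ln(1/\rho)$. Split $X$ into $J$ blocks $X^{(0)},\dots,X^{(J-1)}$ of $N/J$ columns; roundings to integers are suppressed. Define $\phi_j<1/2$ and $n_j$ by
\begin{equation}
4\phi_j(1-\phi_j)=J\Delta_j,\qquad n_j=\frac{(1-\rho)^2R}{2L}(j+1).
\end{equation}
Start from $\vec a=\vec 0$ and $\vec u_0=\sum_j(1-2\phi_j)X^{(j)}\vec 1/\sqrt N$. For $j=0,\dots,J-1$, perform the following steps.
\begin{enumerate}
\item Among the rows with $y^\mu=-1$ not selected before, select the set $T_j$ of the $n_jM$ rows with the largest $u_j^\mu$. Replace $\vec a$ by $\rho\vec a+\vec 1_{T_j}$.
\item Set the block $\vec s^{(j)}$ to $-1$ on the $\phi_jN/J$ smallest components of $X^{(j)\sf T}\vec a$, and to $+1$ elsewhere.
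\item Put $\vec v_j=\vec s^{(j)}-(1-2\phi_j)\vec 1$ and $\vec u_{j+1}=\vec u_j+X^{(j)}\vec v_j/\sqrt N$.
\end{enumerate}
At the end, $\vec u_J=X\vec s/\sqrt N$. Each entry of $X$ is used a bounded number of times, so the cost is $O(MN)$.

\emph{One update.} We have $\vec v_j\perp\vec1$ and $|\vec v_j|^2=N\Delta_j$. Let $\Pi$ be the projection orthogonal to $\vec1$, and put $\hat{\vec a}=\vec a/|\vec a|$. The matrix $X^{(j)}\Pi$ is independent of everything used before step 2, and $\vec v_j$ depends on it only through $\hat{\vec a}^{\sf T}X^{(j)}\Pi$. Decompose it along $\hat{\vec a}$ and apply the law of large numbers to the selected components. This gives
\begin{equation}
\vec u_{j+1}=\vec u_j+\sqrt{\Delta_j}\,\vec g_j+\sqrt N\,(w_j+o_P(1))\,\hat{\vec a},\qquad
w_j=\frac2J\,\varphi\big(H^{-1}(\phi_j)\big).
\label{update}
\end{equation}
Here $\vec g_j$ is standard Gaussian and independent of the past; its component along $\hat{\vec a}$ is supplied afresh and compensated in the scalar $o_P(1)$. For small $R$ we have $\phi_j=O(\rho^j/\ell)\le\rho^{j+1}$, whence
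\begin{equation}
w_j^2\ge(1-o(1))\frac{\Delta_j^2}{2}\ln\frac1{\phi_j}\ge(1-o(1))\frac{(1-\rho)^3}2\,\delta_j^2\,(j+1).
\label{push}
\end{equation}

\emph{The gain.} On rows outside $T_0\cup\dots\cup T_{j-1}$, the field $\vec u_j$ equals $\vec u_0+\sum_{i<j}\sqrt{\Delta_i}\vec g_i$. The latter vector is independent of $\vec y$ and has independent Gaussian components of variance $1-\delta_j+\delta_J$. Rows with $y^\mu=+1$ are never selected, so they reduce the expected gain by at most $2R/L$.

Define $k'$ by $H(k')=R$. Then $k-k'\le\ell/k'=o(k\delta_j)$. At least $[(1-p)R-o_P(1)]M$ rows have $y^\mu=-1$ and a Gaussian part above $\sqrt{1-\delta_j}\,k'$. This exceeds the total number of rows ever selected, since $\sum_in_i=o(R)$. With probability tending to one, every row of $T_j$ therefore starts from
\begin{equation}
u_j^\mu\ge\sqrt{1-\delta_j}\,k'\ge k-\big(\tfrac12+o(1)\big)k\delta_j .
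\label{start}
\end{equation}

At update $i\ge j$, such a row has $a^\mu=\rho^{i-j}$, while $|\vec a|^2\le Mn_i/(1-\rho^2)$. By Eqs.~(\ref{update}) and (\ref{push}) and $k^2=(2+o(1))L$, its total displacement apart from the Gaussian terms is, up to $o_P(1)$, at least
\[
\sum_{i=j}^{J-1}\rho^{i-j}w_i\sqrt{\frac{R(1-\rho^2)}{n_i}}
\ge(1-o(1))\,\frac{1-\rho^{2(J-j)}}{\sqrt{2(1+\rho)}}\;k\delta_j .
\]
Since $\sqrt{2(1+\rho)}<2$, this exceeds the deficit in Eq.~(\ref{start}) by a fixed multiple of $k\delta_j$, except for the last $O(1)$ values of $j$. The Gaussian terms added after selection have variance at most $\delta_j$, and $k\sqrt{\delta_j}\to\infty$. A fraction $1-o(1)$ of each remaining $T_j$ thus ends above $k$. We conclude that
\begin{equation}
\liminf_{N\to\infty}\E\G\ge(1-o(1))\sum_{j<J}n_j-\frac{2R}L
=(1-o(1))\Big[\frac{1-\rho}{\ln(1/\rho)}\Big]^2\frac{R\,\ell^2}{4L}.
\label{achieved}
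\end{equation}

\emph{Self-averaging.} Take any sequence of data whose empirical bias tends to $p$ and any convergent sequence of correlations $t_N$, and run the encoder on $X$ and $X'$. We show by induction on $j$ that the joint empirical law of the data, the fields and the selections of the two runs converges in probability to a deterministic limit. This is clear for $(\vec y,\vec u_0,\vec u_0')$.

The unselected fields have an atomless limit law. Step 1 therefore agrees, up to $o_P(M)$ rows, with selection by a deterministic threshold, and $\hat{\vec a}\cdot\hat{\vec a}'$ converges to a constant. Given the past, step 2 ranks independent Gaussian pairs of correlation $t_N\hat{\vec a}\cdot\hat{\vec a}'$, up to a common shift within each run. Hence $\vec v_j\cdot\vec v_j'/N$ also converges to a constant.

Condition further on the projections of $X^{(j)}\Pi$ and $X'^{(j)}\Pi$ onto the span of $\vec a$ and $\vec a'$. Within this span, Eq.~(\ref{update}) shows that the two increments are $\sqrt Nw_j\hat{\vec a}$ and $\sqrt Nw_j\hat{\vec a}'$, up to $o_P(\sqrt N)$. Orthogonally to it, they are projections of independent Gaussian pairs with variances $\Delta_j$ and covariance $t_N\vec v_j\cdot\vec v_j'/N$. The law of large numbers completes the induction.

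It follows that $Q_{t_N}=1-\sum_j\Delta_j+\sum_j\vec v_j\cdot\vec v_j'/N$ converges in probability to a constant. Compactness of $[0,1]$ gives Eq.~(\ref{sa}). Finally, letting $\rho\to1$ sufficiently slowly as $R\to0$ in Eq.~(\ref{achieved}) completes the proof of Theorem~\ref{main}.

\section{Summary}

We have determined how far a change of output function or of self-averaging encoder can improve the Gaussian perceptron code for biased binary data at low rates. The optimal gain is asymptotically $R(\ln\ln R^{-1})^2/(4\ln R^{-1})$, independently of the bias. It is reached with $f_k$ for $p>1/2$ and with $-f_k$ for $p<1/2$. Exhaustive search on the same family of codes reaches Shannon's gain to leading order, which is larger by an unbounded factor.

The result is asymptotic and the convergence is slow, so it makes no numerical prediction at the rates simulated in \cite{HK}. It does not cover $p=1/2$, where the penalty in Eq.~(\ref{penalty}) disappears. It is also specific to this ensemble, since polar codes approach the RDF of biased sources efficiently \cite{HY}. Whether a polynomial-time encoder that violates Eq.~(\ref{sa}) can do better on the perceptron code remains open.

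\end{document}
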